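# The Limits to Aggregation: Data Mining and the Most Informative Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can trading put into the price what investors have mined separately? Not always, however the market is designed. A fixed number of investors hold disjoint sets of independent Gaussian signals, most of them redundant, and learn from $T$ past payoffs. The number $c$ of signals per observation grows, and the number of useful signals grows at order $T/\log c$. At all but countably many mining intensities, I derive the exact limit of the highest price informativeness attainable with $K$ bits of orders, both for $1\ll K\ll T$ and for $T\ll K\le Tc^{o(1)}$. Computation is unrestricted, and there is no separate limit on trading rounds. With the larger budget and at least two investors, the best price matches the pooled data at all these intensities if and only if unexplained variance is log-convex in the share of useful signals found. With equally strong useful signals, there is a range of intensities in which the pooled data asymptotically reveal the whole predictable payoff and no such price reveals any of it.

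JEL Code: C55, D82, D83, G14

Keywords: Data mining, Price informativeness, Information aggregation, Communication complexity

## 1 Introduction

Alternative data sets are held by many different funds. The classical view is that this dispersion does little harm, because trading combines private information in the price (Hayek (1945); Grossman (1976)). That view comes from models in which investors know what their signals mean. A data miner must first find out which of her signals matter, and the part of the payoff driven by other investors' signals is noise in her search.

*The Double-edged Sword of Data Mining* (2023, henceforth DES) shows that enlarging the signal set can lower price informativeness. Its price is set by one investor whose prior leads her to ridge regression. This leaves open whether mining can defeat a market of sophisticated investors, who select variables optimally and learn from one another's orders.

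I show that it can, and I compute the loss. I divide $P_1=cT$ independent Gaussian signals equally among $N$ investors. Only $s$ signals are useful, and nobody knows which. I let $T$, $s$ and $c$ grow, with the *mining intensity* $s\log c/T$ converging to $h$. The only restriction on the market is that its orders contain at most $K$ bits. My upper bounds therefore apply to every equilibrium of every trading game within that budget.

There are three findings.

First, for all but countably many $h$, the best attainable informativeness has an explicit limit. When $1\ll K\ll T$, nothing beats adding up forecasts made in isolation. When $K$ exceeds $T$ by a growing factor, investors can publish residuals, so that one investor's discoveries reduce the noise facing the others. This cascade stops when no investor can advance alone. I prove that no mechanism with $Tc^{o(1)}$ bits gets further.

Second, the cascade reaches the value of the pooled data at every intensity exactly when unexplained variance is log-convex in the share of useful signals found. Decreasing return in data efficacy, which drives the decline in DES, is what protects aggregation here.

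Third, the failure can be total. Suppose that the useful signals are equally strong, and take the variances used in the figures of DES: 10 for the predictable payoff and 1 for the noise. The pooled data reveal the entire predictable payoff up to $h\approx1.199$. With two investors, the best price reveals all of it up to $h\approx0.606$ and none of it beyond. Raising the budget from $T$ to $Tc^\eta$ bits does not help, for an explicit range of $\eta>0$.

The main difficulty is the upper bound when $K\gg T$. Naming all the useful signals takes only $O(T)$ bits, so counting bits proves nothing. I show that any trading record can be treated as the disclosure of a limited pool of signals, and that these pools almost never contain many useful signals beyond those found by the cascade. A separate argument shows that investors cannot bypass the search by forecasting the payoff directly.

**Literature** This paper builds on DES and on the high-dimensional learning model of Martin and Nagel (2022). Ostrovsky (2012) proves aggregation for separable securities when trading continues indefinitely. Feigenbaum et al. (2005) study what a particular information market can compute, and Nisan and Segal (2006) bound the communication needed for efficient allocation. Ellis et al. (2026) obtain a failure of aggregation when traders use a specific learning algorithm. My upper bounds allow any algorithm.

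The pooled benchmark belongs to the literature on all-or-nothing transitions in sparse regression. Versions of it are due to Reeves et al. (2019a) for binary coefficients and Luneau et al. (2020) for finitely supported ones. The cascade adapts successive cancellation from multiple-access coding (Jin et al. (2011); Joseph and Barron (2014)). My contribution is the matching upper bound over all interactive mechanisms, and its consequences.

Braverman et al. (2016) prove communication lower bounds when observations are split across machines. Split variables are studied by Hadar et al. (2019) and Tan and Han (2026) for covariance estimation, and in arXiv:2612.12417. I know of no earlier determination of the limiting prediction error under unrestricted interaction in the present regime. My proof borrows the density-restoring partition of Göös et al. (2020) and the Gaussian side channel used by El Alaoui and Montanari (2022). Its barrier is in the spirit of the one Gamarnik and Zadik (2022) identify for local search.

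Section 2 sets up the model and the pooled benchmark. Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2 An Asset Market with Dispersed Data Mining

### 2.1 Environment

The training history and the next payoff are
$$y=X\beta+\epsilon\in\mathbb R^T,\qquad f=\beta'x+\epsilon_0 .$$
The entries of $X\in\mathbb R^{T\times P_1}$ and $x\in\mathbb R^{P_1}$ are independent $N(0,1)$. The errors are independent $N(0,\sigma^2)$, with $\sigma^2>0$ fixed. The vector $\beta$ is independent of signals and errors. It has $s$ nonzero entries, with magnitudes $a_1\ge\dots\ge a_s$, independent fair signs and uniformly random distinct positions.

The signals form $N$ equal blocks, where $N$ is fixed. Investor $j$ observes the history $X_j$ and the current value $x_j$ of block $j$. Everyone observes $y$ and knows the model.

**Assumption 1 (Data efficacy).** There are $b>0$ and a continuous, strictly increasing $\kappa$, with $\kappa(0)=0$ and $\kappa(1)=1$, such that $\sum_{r\le us}a_r^2\to b\kappa(u)$ for each $u\in[0,1]$.

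Thus $\kappa(u)$ is the share of predictability carried by the strongest fraction $u$ of useful signals, as in Appendix A.1 of DES. It is necessarily concave. Write $V=b+\sigma^2$ for the limiting payoff variance.

**Assumption 2 (Mining intensity).** $T$, $s$ and the complexity $c=P_1/T$ tend to infinity, and $s\log c/T\to h\in(0,\infty)$.

Complexity may grow arbitrarily slowly. Adding redundant signals that investors cannot tell apart from the existing ones raises $h$.

### 2.2 Trading Mechanisms and Price Informativeness

**Definition 2.1.** In a *$K$-bit mechanism*, investors take turns appending one bit to a public record $\Pi$, until it has length $K$. Each bit is a measurable function of the speaker's data, $y$, the record so far, and random seeds independent of the economy. The price $p$ is a square-integrable function of $\Pi$, $y$ and the public seeds.

This covers any market whose orders come from finite menus, such as grids of prices and quantities. Simultaneous or hidden orders and other speaking orders can be simulated at a cost of a factor $N$. Noise trades are seeds. Learning from past prices is covered if past orders count toward $K$. Orders of infinite precision are excluded, since one real number could encode an entire data set.

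As in DES, informativeness is the variance of the linear projection of the payoff on the price:
$$FPE=\frac{\operatorname{Cov}(f,p)^2}{\operatorname{Var}(p)} .$$
Let $FPE_N^*(K)$ be its supremum over $K$-bit mechanisms.

### 2.3 Benchmark: Pooled Data

Let $FPE^{pool}=\operatorname{Var}(E[f\mid X,x,y])$, and define
$$F(u)=\frac12\log\frac{V}{V-b\kappa(u)} .$$

**Lemma 1 (Pooled data).** *Under Assumptions 1 and 2, for all but countably many $h$, $FPE^{pool}\to b\kappa(u_1(h))$, where $u_1(h)$ is the smallest maximizer of $F(u)-hu$ on $[0,1]$.*

Here $F(u)$ is the gain in log-likelihood per observation from the strongest fraction $u$ of useful signals. The term $hu$ is the gain that the same number of redundant signals can deliver by chance.

## 3 Price Informativeness with Dispersed Data

### 3.1 The Most Informative Price

Suppose every investor has found the strongest fraction $u$ of her useful signals. If one of them advances to $v\ge u$, the gain in log-likelihood per observation is $\Phi_N(u,v)/N$, where
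$$\Phi_N(u,v)=-\frac N2\log\left(1-\frac{b(\kappa(v)-\kappa(u))}{N(V-b\kappa(u))}\right).$$
Call $u$ *stable at $h$* if
$$\Phi_N(u,v)\le h(v-u)\quad\text{for all }v\in[u,1]. \tag{1}$$
The stable points form a closed set containing 1. Define:

- the *cascade depth* $u_N(h)$, the smallest stable point;
- the *stand-alone depth* $w_N(h)$, the smallest maximizer of $\Phi_N(0,v)-hv$ on $[0,1]$.

Both are nonincreasing in $h$. For $N=1$, both equal the depth in Lemma 1.

**Proposition 3.1 (Limits to aggregation).** *Let Assumptions 1 and 2 hold, fix $N\ge1$, and let $0<h_-<h<h_+$.*

*(i) If $K\to\infty$, then $\liminf FPE_N^*(K)\ge b\kappa(w_N(h_+))$. If $K=o(T)$, then $\limsup FPE_N^*(K)\le b\kappa(w_N(h_-))$.*

*(ii) If $K/T\to\infty$, then $\liminf FPE_N^*(K)\ge b\kappa(u_N(h_+))$. If $K\le Tc^\eta$, where $\eta>0$ and $h_-<(1-\eta)h$, then $\limsup FPE_N^*(K)\le b\kappa(u_N(h_-))$.*

*In particular, outside the countably many discontinuities of $w_N$ and $u_N$,*
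$$FPE_N^*(K)\to\begin{cases}b\kappa(w_N(h))&\text{if }1\ll K\ll T,\\[2pt] b\kappa(u_N(h))&\text{if }T\ll K\le Tc^{o(1)}.\end{cases}$$

The first value is attained by summing stand-alone forecasts. The second is attained by sharing residuals, and a bounded number of exchanges comes within any fixed tolerance of it. I do not claim that these mechanisms are incentive compatible. Incentive constraints can only lower the maximum.

**Remark 1 (Many investors).** Let $\Phi_\infty(u,v)=b(\kappa(v)-\kappa(u))/(2(V-b\kappa(u)))$, and define $u_\infty$ through (1). For $N\ge2$ we have $\Phi_\infty\le\Phi_N\le\frac N{N-1}\Phi_\infty$, so
$$u_\infty(h)\le u_N(h)\le u_\infty\big((1-1/N)h\big).$$
By concavity, $u_\infty(h)$ is the first $u$ with $b\kappa'(u+)/(V-b\kappa(u))\le2h$, or 1 if there is none. This inequality says that the next signal's squared $t$-statistic, after controlling for the stronger signals, is at most $2\log c$. The best market with many investors thus stops at a multiple-testing hurdle of the kind discussed by Harvey et al. (2016).

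### 3.2 When Does the Market Aggregate?

**Proposition 3.2 (Criterion for aggregation).** *Let $\kappa$ be as in Assumption 1 and fix $N\ge2$. If $u\mapsto V-b\kappa(u)$ is log-convex, then $u_N(h)=u_1(h)$ for all $h>0$. Otherwise $u_N(h)<u_1(h)$ on a nonempty open interval of intensities.*

The criterion does not depend on $N$. It requires that each further signal remove a weakly smaller proportion of the remaining variance. When it fails, some group of signals can be detected jointly although no owner can detect her part. The log-linear borderline is the exponential power allocation of Joseph and Barron (2014).

### 3.3 Collapse of Price Informativeness

Define
$$\bar h_N=\frac N2\log\frac{V}{V-b/N},\qquad \bar h_\infty=\frac b{2V},$$
so that $\bar h_1>\bar h_2>\dots>\bar h_\infty$.

**Corollary 1 (Equally strong signals).** *Let Assumptions 1 and 2 hold with $\kappa(u)=u$, and fix $N\ge2$. If $h<\bar h_N$ and $K\to\infty$, then $FPE^*_N(K)\to b$. If $\bar h_N<h<\bar h_1$, then:*

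1. *$FPE^{pool}\to b$;*
2. *$FPE_N^*(K)\to0$ if $K\le Tc^\eta$ for some $\eta<1-\bar h_N/h$;*
3. *$FPE_N^*(K)\to b$ if $K\ge T^2c^\eta\log T$ for some $\eta>1-\bar h_\infty/h$.*

As mining pushes $h$ past $\bar h_N$, the price loses all its information while investors collectively lose none. Parts 2 and 3 bracket the budget needed to restore it. Their exponents of $c$ meet as $N$ grows, although a factor $T\log T$ remains. The window $(\bar h_N,\bar h_1)$ exists at every noise level, but it is narrow when $b/V$ is small.

**Remark 2 (Markets and algorithms).** The limit $\bar h_\infty$ is the threshold of approximate message passing in Reeves et al. (2019b). Here it constrains investors with unlimited computing power, and no computational hardness assumption is used.

## 4 Conclusion

In a sparse Gaussian economy, the cost of data mining survives optimal learning and optimal market design. Dispersed ownership adds a second cost, because a market with $Tc^{o(1)}$ bits of orders can combine discoveries only if they can be made by one investor at a time. The shape of the efficacy curve determines whether this restriction binds. Correlated signals, and the incentives needed to sustain the cascade, remain open.

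## A Proofs

Let $S$ be the set of useful signals and $S_j$ its part in block $j$. Subscripts restrict $\beta$ and $X$ to a set or a block. Information is measured in nats. Assumption 2 implies
$$s=o(T),\qquad \log c=o(T),\qquad \frac sT\log\frac{P_1}s\to h .$$

I condition throughout on the sign of each coefficient and the block in which it falls. Positions within blocks remain uniform. Publishing this information can only help the market, and my constructions do not use it.

Among the $\lfloor us\rfloor$ largest coefficients, the number and the squared mass in block $j$ concentrate at $1/N$ of their totals. This follows from Chebyshev's inequality, since the membership indicators are negatively correlated and $a_1\to0$. By monotonicity, outside an event of vanishing probability, $|S_j|\sim s/N$ and
$$\text{the }r\text{ largest squared coefficients in block }j\text{ sum to }\tfrac bN\kappa(Nr/s)+o(1), \tag{2}$$
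uniformly in $r$. Here $\kappa=1$ to the right of 1. The exceptional event is negligible because $E[f^2\mid\beta]$ is bounded.

### A.1 Lower Bounds in Proposition 3.1

For $A\subseteq S$ put $r_A=y-X_A\beta_A$. Let $d(r,I)$ be the distance from $r$ to the column span of $X_I$.

**Lemma 2.** *With probability tending to one, the following hold uniformly over $A\subseteq S$ and sets $I$ with $|I|\le s$. Here $B=A\cup(I\cap S)$ and $n=|I\setminus S|$.*

*(a) $|r_A|^2/T=V-|\beta_A|^2+o(1)$.*

*(b) $0\le\log\big(|r_B|/d(r_A,I)\big)\le hn/s+o(1)$.*

*(c) The singular values of $X_I/\sqrt T$ are within $\sqrt{2hn/s}+o(1)$ of 1.*

*Proof.* Fix $\beta$. Part (a) follows from chi-square concentration and a union bound over $2^s=e^{o(T)}$ sets.

For given $n$, the number of pairs $(A,I)$ is at most
$$4^s\binom{P_1}n\le(4e)^s(P_1/s)^n=e^{Thn/s+o(T)} . \tag{3}$$
We have $d(r_A,I)=d(r_B,I)$, and $r_B$ is independent of $X_I$. For nonempty $I$, the ratio $d(r_B,I)^2/|r_B|^2$ therefore has the Beta$((T-|I|)/2,|I|/2)$ law, whose normalizing constant is $e^{o(T)}$. Integrating the density shows that the ratio is below $e^{-2t}$ with probability at most $e^{-tT+o(T)}$, uniformly for bounded $t\ge0$. With (3), this gives (b).

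The singular values of $X_I$ leave $\sqrt T\pm(\sqrt{|I|}+t)$ with probability at most $2e^{-t^2/2}$ (Davidson and Szarek (2001), Theorem II.13). With (3), this gives (c). □

**A search.** Given a vector $r$, investor $j$ chooses a set $I$ in her block, with $|I|\le s$, to maximize
$$\Gamma(I)=\log\frac{|r|}{d(r,I)}-h_+\frac{|I|}s .$$
She then regresses $r$ on $X_I$. Suppose $|r-r_A|=o(\sqrt T)$, and for $J\subseteq S_j$ define
$$\Delta_A(J)=\frac12\log\frac{V-|\beta_A|^2}{V-|\beta_{A\cup J}|^2}-h_+\frac{|J|}s .$$
By Lemma 2, all the distances involved are of order $\sqrt T$, and
$$\Gamma(J)=\Delta_A(J)+o(1),\qquad \Gamma(I)\le\Delta_A(I\cap S)-(h_+-h)\frac{|I\setminus S|}s+o(1).$$
So the chosen set has $|I\setminus S|=o(s)$, and $I\cap S$ maximizes $\Delta_A$ up to $o(1)$.

By (b), the projection of $r_B$ on the span of $X_I$ has length $o(\sqrt T)$. The new residual is therefore $r_B+o(\sqrt T)$. By (c), the fitted coefficients are $\beta_{B\setminus A}+o(1)$ in Euclidean norm.

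**The price.** Suppose that, after a bounded number of searches, the accumulated coefficients satisfy $\hat\beta=\beta_A+o(1)$ in probability. Each investor projects $\hat\beta_j$ onto the ball of radius $\sqrt b+1$ and reports $\hat\beta_j'x_j$ on a grid of growing range and vanishing mesh. Any budget tending to infinity allows this. Let $p$ be the sum of the reports. Since $x$ is independent of $(\beta,\hat\beta)$,
$$FPE\ge\operatorname{Var}(f)-E(f-p)^2=E|\beta_A|^2+o(1). \tag{4}$$

**Part (i).** Each investor searches once, with $r=y$. Let $J$ be the useful part of her selection, and write $|\beta_J|^2=\frac bN\kappa(v)+o(1)$ with $v\in[0,1]$. By (2), $N|J|/s\ge v-o(1)$. Hence
$$N\Delta_\emptyset(J)\le\Phi_N(0,v)-h_+v+o(1).$$
Her strongest signals attain the maximum of the right side over $v$, up to $o(1)$. Every limit point of $v$ is therefore a maximizer, and so is at least $w_N(h_+)$. Apply (4).

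**Part (ii).** Fix $\varepsilon>0$ and start from $r=y$. Investors search in turn. An investor whose best score exceeds $\varepsilon$ keeps her coefficients and publishes the new residual. Otherwise she passes. The process ends after $N$ consecutive passes.

Each publication lowers $\log|r|$ by at least $\varepsilon-o(1)$, while $|r|^2/T\ge\sigma^2-o(1)$. The number of publications is thus bounded. Rounding a vector of length $O(\sqrt T)$ to mesh $\delta_T$ costs $O(T\log(1/\delta_T))$ bits. This fits the budget if $\delta_T\to0$ slowly enough. On the negligible event that the budget would be exceeded, set $p=0$.

At the end, $\Delta_A(J)\le\varepsilon+o(1)$ for every $j$ and every $J\subseteq S_j$. Take the block $j$ with the smallest $|\beta_{A\cap S_j}|^2$, and write this mass as $\frac bN\kappa(u)+o(1)$. Then $|\beta_A|^2\ge b\kappa(u)-o(1)$.

For $v\in[u,1]$, consider those of her $\lfloor vs/N\rfloor$ strongest signals that lie outside $A$. If there are at most $(v-u)s/N$ of them, let $J$ contain them all. Otherwise let $J$ contain any $\lfloor(v-u)s/N\rfloor$ of them. In both cases (2) gives $|\beta_J|^2\ge\frac bN(\kappa(v)-\kappa(u))-o(1)$. Therefore
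$$\Phi_N(u,v)\le h_+(v-u)+N\varepsilon+o(1)\quad\text{for all }v\in[u,1].$$
As $T\to\infty$ and then $\varepsilon\to0$, every limit point of $u$ is stable at $h_+$. Apply (4). □

### A.2 Upper Bounds in Proposition 3.1

I use the reduced economies, the function $G$ and Lemmas 4–6 of Appendix B. Conditioning on the seeds, I may take the mechanism to be deterministic. Then $FPE\le\|E[f\mid\Pi,y]\|_2^2$.

**Part (ii).** Let $u=u_N(h_-)$. The bound is trivial if $u=1$. Otherwise, publish the positions, histories and current values of the $\lceil us/N\rceil$ strongest signals in each block. Their contribution to $f$ has second moment $b\kappa(u)+o(1)$.

Subtract their contribution from $y$ and condition on what was published. The mechanism is now a $K$-bit mechanism in a reduced economy whose law does not depend on the published values. By the triangle inequality, it suffices to show in this economy that
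$$\|E[\beta_j'x_j\mid\Pi,y]\|_2\to0\quad\text{for each }j, \tag{5}$$
along every sequence of mechanisms. As explained in Appendix B, I may take these mechanisms to be finite.

For a set $A$ of remaining useful signals, put
$$v_j=\frac{N|A\cap S_j|}s,\qquad d_j=\frac bN\big(\kappa(u+v_j)-\kappa(u)\big),\qquad g(d)=-\frac12\log\Big(1-\frac d{V-b\kappa(u)}\Big).$$
By (2), $G(A)\le g(\sum_jd_j)+o(1)$. Stability gives $g(d_j)\le h_-v_j/N$, and hence $d_j\le2Vh_-v_j/N$. Since $g(0)=0$ and $g''$ is bounded on $[0,b-b\kappa(u)]$,
$$g\Big(\sum_jd_j\Big)\le\sum_jg(d_j)+C\sum_{i<j}d_id_j .$$
If $A$ has more than $\theta_0s$ elements in at most one block, it follows that
$$G(A)\le(h_-+C'\theta_0)\frac{|A|}s+o(1).$$

Choose $\theta_0$ so that $h'=h_-+C'\theta_0<(1-\eta)h$. Each block has $M\sim P_1/N$ columns, so
$$\liminf\frac sT\log\frac M{K+T}\ge(1-\eta)h>h'.$$
Also $\log K=o(T)$. Thus the hypotheses of Lemma 4 hold. Lemma 5 gives $I(\beta_j;\Pi\mid X_j,y)=o(T)$, and Lemma 6 gives (5).

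**Part (i).** Let $w=w_N(h_-)$, and assume $w<1$. Fix $j$, and publish only the $\lceil ws/N\rceil$ strongest signals of block $j$. For a set $A$ of her remaining useful signals, put $v=\min(1,w+N|A|/s)$. By (2) and the definition of $w$,
$$G(A)\le\frac{\Phi_N(0,v)-\Phi_N(0,w)}N+o(1)\le h_-\frac{|A|}s+o(1).$$
Moreover $I(\beta_j;\Pi\mid X_j,y)\le K=o(T)$. Lemma 6, with a small $\eta$, gives (5) for her remaining signals. By Jensen's inequality, this conclusion persists when the published information is dropped from the conditioning.

Do this for each $j$. The strongest signals of all blocks together contribute second moment $b\kappa(w)+o(1)$, and the triangle inequality finishes the proof. □

### A.3 Remaining Proofs

**Proof of Lemma 1.** With $N=1$ and $1\ll K\ll T$, the investor can report her posterior mean with vanishing $L^2$ error, since its fourth moment is bounded. Hence $FPE^{pool}-FPE_1^*(K)\to0$. Apply Proposition 3.1(i). □

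**Proof of Proposition 3.2.** Log-convexity is equivalent to concavity of $F$. We have
$$\Phi_N(u,v)\le\Phi_1(u,v)=F(v)-F(u),$$
strictly when $v>u$. Thus $u_N\le u_1$.

Suppose $F$ is concave and $u<1$ satisfies (1). Since $\Phi_N/\Phi_1\to1$ as $v\downarrow u$, we get $F'(u+)\le h$. Then $u$ also satisfies (1) with $N=1$, so $u_N=u_1$.

Suppose $F$ is not concave. Its least concave majorant supplies an affine function $\ell\ge F$ and points $\alpha<m<\omega$, with $\ell=F$ at $\alpha$ and $\omega$, and $\ell(m)>F(m)$. Let $h^\circ>0$ be the slope of $\ell$. For $h<h^\circ$, every $u<\omega$ has $F(u)-hu<F(\omega)-h\omega$. Hence $u_1(h)\ge\omega$.

Let $u$ maximize $F(u)-hu$ on $[0,m]$. Comparison with $\alpha$ shows that $\ell(u)-F(u)\to0$ as $h\uparrow h^\circ$, so $u$ stays bounded away from $m$.

For $v\in[u,m]$, (1) holds by maximality. For $v\ge m$, we have $\Phi_1(u,v)\le h(v-u)+o(1)$, while $\Phi_1-\Phi_N$ is bounded below by a positive constant. So $u$ is stable for all $h$ just below $h^\circ$, and $u_N(h)<m<u_1(h)$ there. □

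**Proof of Corollary 1.** The function $\Phi_N(0,v)$ is convex in $v$, with values $0$ and $\bar h_N$ at the endpoints. So $w_N(h)=1$ for $h<\bar h_N$, and $u_N(h)=0$ for $h\ge\bar h_N$. Proposition 3.1, applied to $N$ and to 1, gives everything except part 3.

For part 3, divide $[-T,T]$ into cells of width $T^{-2}$ and add the two tails. Using public seeds, redraw each entry of $X$ from the normal law conditioned on its cell. Each column of the resulting matrix $\tilde X$ can be transmitted exactly with $O(T\log T)$ bits. We have $|(X-\tilde X)\beta|\to0$ in probability. Since $\sigma>0$, the laws of $(\tilde X,\beta,y)$ and $(X,\beta,y)$ differ by $o(1)$ in total variation. I may therefore treat $\tilde X$ as $X$.

Choose $\gamma>0$ with $1-\eta<\gamma<\bar h_\infty/h$. Investors publish every column with $|X_i'y|/|y|\ge\sqrt{2\gamma\log c}$.

For a redundant signal, $X_i'y/|y|$ is standard normal. In expectation at most $2Tc^{1-\gamma}$ redundant signals pass, so the budget suffices with probability tending to one.

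For a useful signal, given $y$, the statistic is normal with mean $\beta_i|y|/\operatorname{Var}(y_1)$ and variance at most one. Since $\kappa(u)=u$, all but $o(s)$ useful signals have $\beta_i^2\ge(1-o(1))b/s$. Their squared means are at least $(2\bar h_\infty/h-o(1))\log c$. So all but $o(s)$ useful signals pass.

Now run one search on the published columns, with $r=y$ and $h<h_+<\bar h_1$. Lemma 2 is uniform in $I$, so it applies to these data-dependent candidates. The useful signals that passed score $\bar h_1-h_+-o(1)$, and $F(v)-h_+v$ is uniquely maximized at $v=1$. The search therefore finds all but $o(s)$ useful signals. Apply (4). □

## B Auxiliary Theoretical Results

A *reduced economy* has at most $N$ blocks, each with at least $M$ independent standard normal columns $(X_i,x_i)\in\mathbb R^{T+1}$. A fixed sublist of the original coefficients is assigned to the blocks and placed uniformly within them. The history $y$ is $X\beta$ plus independent Gaussian noise of variance at least $\sigma^2$, and $R=\operatorname{Var}(y_1)\le V+1$. Denote its law by $\mathbb P$.

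Let $\mathbb Q$ be the law under which $\beta$, the columns and $y\sim N(0,RI)$ are independent. Write $\varphi_t$ for the $N(0,tI_T)$ density. For $A\subseteq S$, define
$$G(A)=\frac12\log\frac R{R-|\beta_A|^2},\qquad \Lambda_A=\frac{\varphi_{R-|\beta_A|^2}(y-X_A\beta_A)}{\varphi_R(y)} .$$
Then $d\mathbb P/d\mathbb Q=\Lambda_S$. Integrating $\Lambda_S$ over standard normal columns in $S\setminus A$ gives $\Lambda_A$.

Under $\mathbb P$, $\log\Lambda_A-TG(A)$ is half the difference of two $\chi^2_T$ variables. So for $0<\delta<1$,
$$\mathbb P\Big(\max_{A\subseteq S}|\log\Lambda_A-TG(A)|>\delta T\Big)\le2^{s+2}e^{-\delta^2T/8}. \tag{6}$$

All mechanisms below are deterministic. Call one *finite* if its bits depend on $y$ and on each column only through finite partitions. For fixed $T$, any mechanism agrees with a finite one outside an event of arbitrarily small probability. Since bounded functions of $(\Pi,y)$ are dense among square-integrable ones, it suffices to prove (5) for finite mechanisms.

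**Lemma 3 (Pools).** *The record of a finite $K$-bit mechanism can be refined so that, after each bit, it determines for each investor a growing* pool *of her columns. Only the speaker's pool changes at each step, and the following hold.*

*(a) The total final pool size exceeds $z$ with $\mathbb Q$-probability at most $3^Ke^{-z/2}$.*

*(b) Let $A_t$ be the set of useful signals in the pools at time $t$. Let $\mathcal G_t$ be generated by $\beta$, $y$, the refined record and the pooled columns. Then*
$$E_{\mathbb Q}[\Lambda_S\mid\mathcal G_t]\le e^s\Lambda_{A_t},\qquad E_{\mathbb Q}[\Lambda_S\mid\mathcal G_t,X_j,x_j]\le e^s\Lambda_{A_t\cup S_j}.$$

*Proof.* The construction is the density-restoring partition of Göös et al. (2020). Fix $y$. Let $\zeta_i$ be the cell of column $i$, and let $\gamma$ be the product law of the cells. Discard cells of probability zero.

I maintain the following invariant. For each investor, the record fixes the cells in her pool and confines her other cells to a set $\Omega$. This set is *dense*:
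$$\gamma(\zeta_J=z'\mid\Omega)\le e^{|J|}\gamma(\zeta_J=z')$$
for all sets $J$ of her unpooled columns and all values $z'$.

A bit cuts the speaker's $\Omega$ to a set $\Omega^1$, of conditional probability $q$. Given a nonempty $\Omega^l$, choose an inclusion-maximal $J_l$ for which some value $z_l$ satisfies
$$\gamma(\zeta_{J_l}=z_l\mid\Omega^l)\ge e^{|J_l|}\gamma(\zeta_{J_l}=z_l).$$
The empty set qualifies, so $J_l$ exists. The $l$th piece is $\Omega^l\cap\{\zeta_{J_l}=z_l\}$, and $\Omega^{l+1}$ is the remainder. This process terminates.

Record the piece containing the speaker's data, and add $J_l$ to her pool. As a set of values of her remaining cells, the piece is dense by maximality, and it has probability at least $e^{|J_l|}\gamma(\Omega^l)$.

Let $\Psi$ be the sum over investors of pool size plus $\log(1/\gamma(\Omega))$. One step raises $\Psi$ by at most $\log(1/q)+\log(1/U)$, where $U=\gamma(\Omega^l)/\gamma(\Omega^1)$. Under $\mathbb Q$ and given the past, $Eq^{-1/2}\le\sqrt2$. Given also the bit, $\mathbb Q(U\le t)\le t$, because the pieces from $l$ onward make up $\Omega^l$. Hence $EU^{-1/2}\le2$. At the end $E_{\mathbb Q}e^{\Psi/2}\le3^K$, which gives (a).

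Under $\mathbb Q$, the blocks remain independent given $\mathcal G_t$. Given their cells, the unpooled columns are independent normals conditioned on those cells. By density, any $s$ or fewer unpooled columns have joint conditional density at most $e^s$ times the standard normal density. Integrating $\Lambda_S$ against this bound gives (b). □

**Lemma 4 (Barrier).** *Let $h',\theta_0>0$ and $\log K=o(T)$. Suppose that:*

*(a) $G(A)\le h'|A|/s+o(1)$, uniformly over sets $A\subseteq S$ that have more than $\theta_0s$ elements in at most one block;*

*(b) $\liminf\frac sT\log\frac M{K+T}>h'$.*

*Then for each $0<\theta\le\min(\theta_0,1)$ there is $\rho>0$ with the following property. For large $T$ and every finite $K$-bit mechanism, the $\mathbb P$-probability that some pool contains more than $\theta s$ useful signals is at most $e^{-\rho T}$.*

*Proof.* Choose $\nu\in(0,1)$ such that the limit inferior in (b) exceeds $h'+\nu$, and put $\delta=\nu\theta/2$. Outside the event in (6), $\Lambda_S\le e^{CT}$ for a constant $C$.

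Put $z=3K+(2C+2)T$. By Lemma 3(a), the $\mathbb P$-probability that $\Lambda_S\le e^{CT}$ and the total pool size exceeds $z$ is at most $e^{-T}$. Since $s=o(T)$, we also have $\frac sT\log\frac Mz\ge h'+\nu$ for large $T$.

Let $E_t\in\mathcal G_t$ be the event that:

- $t$ is the first time a pool holds more than $\theta s$ useful signals;
- the pools then have total size at most $z$;
- $\log\Lambda_{A_t}\le TG(A_t)+\delta T$.

Only one pool changes at time $t$, so (a) applies to $A_t$ on $E_t$.

Under $\mathbb Q$, the pools are independent of $\beta$. Any $r$ specified coefficients thus fall in pools of total size at most $z$ with probability at most $(z/M)^r$. Summing over the at most $2^s$ sets of coefficients and using Lemma 3(b),
$$\begin{aligned}\mathbb P(E_t)&\le e^{s+\delta T}E_{\mathbb Q}\big[e^{TG(A_t)}\mathbf 1_{E_t}\big]\\&\le e^{\delta T+o(T)}\max_{r>\theta s}\,e^{h'rT/s}(z/M)^r\le e^{-\nu\theta T/2+o(T)} .\end{aligned}$$
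Sum over $t\le K=e^{o(T)}$ and add the two exceptional probabilities. □

**Lemma 5 (What an investor learns from trading).** *Under the hypotheses of Lemma 4, every sequence of finite $K$-bit mechanisms has $I(\beta_j;\Pi\mid X_j,y)=o(T)$.*

*Proof.* Let $\mathbb Q_j$ have density $\Lambda_{S_j}$ with respect to $\mathbb Q$. Under $\mathbb Q_j$, the triple $(\beta_j,X_j,y)$ has its true law, and $\Pi$ is independent of $\beta_j$ given $(X_j,y)$. Let $L$ be the density of $\mathbb P$ with respect to $\mathbb Q_j$ on $\sigma(\beta_j,X_j,y,\Pi)$. Then
$$I(\beta_j;\Pi\mid X_j,y)\le E_{\mathbb P}\log L .$$

Fix $\delta\in(0,1)$. For small $\theta$, every $A\subseteq S$ with $|A|\le N\theta s$ satisfies
$$G(S_j\cup A)-G(S_j)\le\frac{b\kappa(N\theta)+o(1)}{2\sigma^2}\le\delta .$$
By Lemma 4 and (6), the event $H=\{\Lambda_{S_j\cup A_K}\le e^{3\delta T}\Lambda_{S_j}\}$ has $\mathbb P$-probability tending to one. By Lemma 3(b) and Markov's inequality,
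$$\mathbb P(H,\ L>e^{4\delta T})\le e^{s+3\delta T}\,\mathbb Q_j(L>e^{4\delta T})\le e^{s-\delta T}.$$
Thus $(\log L)_+/T\to0$ in probability.

For uniform integrability, note that
$$\mathbb P(\log L>2t)\le\mathbb P\big(\log(\Lambda_S/\Lambda_{S_j})>t\big)+e^{-t}.$$
Under $\mathbb P$, $\log(\Lambda_S/\Lambda_{S_j})$ is at most $CT$ plus half a $\chi_T^2$ variable. Hence $E_{\mathbb P}(\log L)_+=o(T)$. □

This does not yet bound the price, since a few bits aimed at $\beta_j'x_j$ could reveal it. The last lemma rules that out.

**Lemma 6 (From learning to prices).** *Suppose block $j$ has $M_j\sim P_1/N$ columns, and $G(A)\le h'|A|/s+o(1)$ uniformly over $A\subseteq S_j$. Suppose $K\le Tc^\eta$, where $\eta>0$ and $0<h'<(1-\eta)h$. If $I(\beta_j;\Pi\mid X_j,y)=o(T)$, then (5) holds for $j$.*

*Proof.* **Step 1: the current signals.** Let $\Sigma=E[x_jx_j'\mid X_j,y,\Pi]$, and let $D$ be the positive part of $I-\Sigma$. A law with second moment matrix $\Sigma$ has divergence from $N(0,I)$ at least
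$$\tfrac12\big(\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big)\ge\tfrac14\|D\|_F^2 .$$
The vector $x_j$ is independent of $(X_j,y)$, and $I(x_j;\Pi\mid X_j,y)\le K\log2$. Hence $E\|D\|_F^2\le3K$.

Choose $\lambda$ with $h'/h<\lambda<1-\eta$. Let $W$ be a uniformly random superset of $S_j$ in block $j$, of size $M'=\lceil Tc^\lambda\rceil$, drawn independently of everything else given $\beta_j$. Each redundant signal enters $W$ with probability at most $M'/M_j$. Each row of $D$ has norm at most one. Therefore the submatrix $D_{WW}$ satisfies
$$E\|D_{WW}\|_F^2\le k:=s+3KM'/M_j=o(T).$$

**Step 2: a faint side signal.** Let $\xi=\sqrt\tau\,\beta_j+Z$, where $Z$ is an independent standard normal vector. Let $\mu$ and $C$ be the conditional mean and covariance of $\beta_j$ given $\mathcal F=\sigma(X_j,y,\Pi,W,\xi)$.

For this Gaussian channel, $\frac d{d\tau}E\operatorname{tr}C=-E\|C\|_F^2$ (Payaró and Palomar (2009)). So I can fix $\tau\le\sqrt{kT}$ with $E\|C\|_F^2\le(b+1)/\sqrt{kT}$. Since $C$ is supported on $W\times W$, Cauchy–Schwarz gives
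$$E\operatorname{tr}(CD)=O\big((k/T)^{1/4}\big)=o(1).$$

Given $(X_j,y)$, each event $\{\Pi=\pi\}$ is the intersection of a condition on $x_j$ and a condition on the other investors' data. Hence $x_j$ is independent of $(\beta_j,W,\xi)$ given $(X_j,y,\Pi)$. It follows that $E[\beta_j'x_j\mid\mathcal F,x_j]=\mu'x_j$, with mean squared error $E\operatorname{tr}(C\Sigma)$. Thus
$$\begin{aligned}\|E[\beta_j'x_j\mid\Pi,y]\|_2^2&\le E(\mu'x_j)^2=|\beta_j|^2-E\operatorname{tr}(C\Sigma)\\&=E|\mu|^2+E\operatorname{tr}\big(C(I-\Sigma)\big)\le E|\mu|^2+o(1).\end{aligned}$$
It remains to show that $E|\mu|^2\to0$.

**Step 3: short lists miss the useful signals.** Fix $\delta,\theta\in(0,1)$. Given $W$, the variables $(\beta_j,X_W,y)$ follow a reduced economy with one block of $M'$ columns. The other blocks are part of its Gaussian noise.

Consider a rule that uses $(X_W,y)$ to choose a list $\mathcal L\subseteq W$ of size at most $s/\delta$. Approximate it by a finite rule. Let the investor announce $\mathcal L$, together with the signs of two entries of each listed column. This takes $O(s\log c)=O(T)$ bits.

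The announcement confines each listed column to a set of probability $1/4<1/e$. By the density invariant in Lemma 3, every listed column must be in the final pool. Lemma 4 applies to this economy because $\lambda h>h'$. For some $\rho>0$ it gives, uniformly over rules,
$$\Pr(|\mathcal L\cap S_j|>\theta s)\le e^{-\rho T}. \tag{7}$$
By conditioning, (7) also holds for rules that use independent randomness, including the columns outside $W$.

**Step 4: the posterior list.** Take $\mathcal L=\{i:\mathbb P(i\in S_j\mid\mathcal F)\ge\delta\}$. It lies in $W$ and has size at most $s/\delta$. Since $W$ depends on the other variables only through $\beta_j$, the chain rule gives
$$I(\beta_j;\Pi,\xi\mid X_j,y,W)\le I(\beta_j;\Pi\mid X_j,y)+\tfrac12\tau|\beta_j|^2=o(T).$$

The left side is the divergence from the law in which $(\Pi,\xi)$ is redrawn given $(X_j,y,W)$, independently of $\beta_j$. Under that law, $\mathcal L$ is a rule covered by (7). Applying the data processing inequality to the event in (7),
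$$\mathbb P(|\mathcal L\cap S_j|>\theta s)\le\frac{o(T)+\log2}{\rho T}\to0 .$$

Finally, Cauchy–Schwarz gives $\mu_i^2\le\mathbb P(i\in S_j\mid\mathcal F)\,E[\beta_i^2\mid\mathcal F]$. Therefore
$$E|\mu|^2\le\delta|\beta_j|^2+E|\beta_{\mathcal L}|^2\le\delta b+b\kappa(\theta)+o(1).$$
Letting $\delta$ and $\theta$ tend to zero completes the proof. □
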